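\documentclass{elsart}
\usepackage{amssymb}

\newcommand{\vi}{{\sf V}}
\newcommand{\lev}{\mathop{\rm lev}\nolimits}
\newcommand{\Ex}{{\mathbf E}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\QQ}{{\mathcal Q}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\keyw}[1]{\textnormal{\texttt{#1}}}

\begin{document}
\begin{frontmatter}

\title{Violator Spaces: Nearly Tight Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n} showed that a basis of a
violator space with $n$ constraints and combinatorial dimension $\delta$ can be
found with an expected number of $O(\delta n+\delta^{O(\delta)})$ violation
tests, each on a set of at most $\delta$ constraints. We reduce this number to
$O(\delta n+2^{O(\delta)})$, and we prove that for $n\geq2\delta$ every
randomized algorithm needs
$\Omega(\delta n)+2^{\Omega(\delta/\log^4\delta)}$ such tests. The complexity
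of violator spaces is thus determined up to a polylogarithmic factor in the
exponent. In particular, the bounds of the form
$2^{O(\sqrt{\delta\log\delta})}$ known for LP-type problems, that is, for
{\em acyclic\/} violator spaces, cannot be extended to cyclic ones by any
algorithm.
\end{abstract}

\begin{keyword}
violator space \sep LP-type problem \sep Clarkson's algorithms \sep
query complexity \sep randomized lower bound
\end{keyword}

\end{frontmatter}

\section{Introduction}
Many algorithms for linear programming in small dimension use very little
geometry. Sharir and Welzl \cite{SW} isolated what they do use in the axioms of
{\em LP-type problems}. G\"artner, Matou\v{s}ek, R\"ust and \v{S}kovro\v{n}
\cite{GMRS} then removed the objective function as well. Their {\em violator
spaces\/} record only which constraints are violated by the solution of a given
set of constraints. The framework covers unique sink orientations of grids
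\cite{GMRS}, and it has since been applied to point location \cite{HP} and to
computational algebra \cite{DPS}.

Two theorems are central in \cite{GMRS}. The structural one identifies LP-type
problems with the acyclic violator spaces. The algorithmic one says that
Clarkson's algorithms \cite{Cl} solve every violator space with $n$ constraints
and combinatorial dimension $\delta$, using an expected number of
\[
O\left(\delta n+\delta^{O(\delta)}\right)
\]
violation tests. The second term arises from exhaustive search in subproblems
with $6\delta^2$ constraints. For LP-type problems it can be replaced by
$2^{O(\sqrt{\delta\log\delta})}$, thanks to the subexponential algorithms of
Kalai \cite{Ka}, of Matou\v{s}ek, Sharir and Welzl \cite{MSW}, and of G\"artner
\cite{Ga}; see \cite{GW96}. Their analysis depends on acyclicity.

For general violator spaces, we are not aware of any improvement of the term
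$\delta^{O(\delta)}$. Brise and G\"artner \cite{BG} simplified Clarkson's
algorithms, but they still end with exhaustive search among $\Theta(\delta^2)$
constraints, and they point out that no subexponential algorithm is known.
Har-Peled \cite{HP} adapted Seidel's algorithm and obtained
$O(\delta^{\delta+1}n)$ tests. The best lower bound known to us is
$\delta^{\Omega(\log\delta)}$. It follows from a recent theorem of Balig\'acs,
Disser and Mosis \cite{BDM} on acyclic unique sink orientations, which
superseded the almost quadratic bound of Schurr and Szab\'o \cite{SS}.

We narrow this gap from both sides. Our main contribution is a lower bound of
$2^{\Omega(\delta/\log^4\delta)}$ for all randomized algorithms. It rules out a
bound $2^{O(\delta^{c})}$ for every constant $c<1$. The acyclicity in the
structural theorem of \cite{GMRS} therefore makes the difference between an
exponent of at most about $\sqrt\delta$ and an almost linear one. As in
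\cite{BDM}, we obtain a hard distribution by repeated amplification. Our
amplification step is of a different kind, however: it uses cycles, and it
almost \emph{squares} the complexity while adding only
$O(\delta/\log\delta)$ constraints.

On the algorithmic side, we give a third reduction stage for Clarkson's scheme,
which leads from $6\delta^2$ constraints to $4\delta$ constraints at a cost of
$2^{O(\delta)}$. It combines the symmetry argument behind the sampling lemma of
G\"artner and Welzl \cite{GW01} with the halving principle of learning theory
\cite{Li}.

Section \ref{sec:results} fixes the model and states the theorem. The lower
bound is proved in Section \ref{sec:lower}, and the upper bound in Section
\ref{sec:upper}. These two sections are independent of each other.

\section{Complexity Results}\label{sec:results}

\subsection{Violator spaces.}
We use the terminology of \cite{GMRS}.

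\begin{defn}
Let $H$ be a finite set of {\em constraints} and let $\vi\colon2^H\to2^H$. The
pair $(H,\vi)$ is a {\em violator space} if it satisfies

\begin{tabular}{ll}
Consistency: & $G\cap\vi(G)=\emptyset$ for every $G\subseteq H$;\\
Locality: & if $F\subseteq G\subseteq H$ and $G\cap\vi(F)=\emptyset$, then
$\vi(G)=\vi(F)$.
\end{tabular}

A {\em basis of $G$} is an inclusion-minimal $B\subseteq G$ with
$\vi(B)=\vi(G)$. The {\em combinatorial dimension} is the maximum size of a
basis of a subset of $H$.
\end{defn}

The following two properties are proved in \cite[Section 4]{GMRS}.

\begin{lem}\label{lem:known}
Let $(H,\vi)$ be a violator space and $F\subseteq G\subseteq H$.
\begin{enumerate}
\item[(i)] If $\vi(F)=\vi(G)$ and $F\subseteq E\subseteq G$, then
$\vi(E)=\vi(G)$.
\item[(ii)] If $\vi(F)$ intersects $G$, then it intersects every basis of $G$.
\end{enumerate}
\end{lem}

\subsection{Violation tests.}
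An algorithm receives $H$ and an upper bound $\delta\geq1$ on the combinatorial
dimension, and it has to find a basis of $H$. We write $n=|H|$. The mapping
$\vi$ is accessible through the following {\em violation test}.

\begin{defn}\label{def:test}
A violation test takes a set $G\subseteq H$ with $|G|\leq\delta$ and a
constraint $h\in H\setminus G$, and reports whether $h\in\vi(G)$.
\end{defn}

All tests made by the algorithms of \cite{GMRS} are of this form. Some bound on
$|G|$ is needed for the question to be of interest. Without one, we could start
from $G=H$, go through the constraints $h$ once, and delete $h$ whenever
$h\notin\vi(G\setminus\{h\})$; this finds a basis with $n$ tests. The same
procedure finds a basis of a set of $\delta+1$ constraints with $\delta+1$
legal tests. Hence the model also covers the {\em basis computations\/} used by
algorithms for LP-type problems.

\begin{thm}\label{thm:main}
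Consider violator spaces with $n$ constraints and combinatorial dimension at
most $\delta$.
\begin{enumerate}
\item[(i)] There is a randomized algorithm that finds a basis of $H$ with an
expected number of
\[
O\left(\delta n+70^{\delta}\right)
\]
violation tests.
\item[(ii)] There is a constant $c>0$ such that the following holds for all
sufficiently large $\delta$ and all $n\geq2\delta$. Every randomized algorithm
that finds a basis of $H$ with probability at least $1/2$ in each of these
spaces makes, in one of them, an expected number of at least
\[
c\,\delta n+2^{\,c\,\delta/\log^4\delta}
\]
violation tests.
\end{enumerate}
\end{thm}

The exponential term in (ii) remains a lower bound if a single test returns the
whole set $\vi(G)$.

\section{Hard Violator Spaces}\label{sec:lower}
This section contains the proof of Theorem \ref{thm:main}(ii). In the spaces
that give the exponential term, $n$ is only slightly larger than $\delta$. We
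therefore describe a set $G$ by its complement $S=H\setminus G$. In these terms
an algorithm may ask only about \emph{large} sets $S$, and it is looking for a
large $S$ with $\vi(H\setminus S)=\emptyset$.

\subsection{Schemes yield Violator Spaces}\label{sec:schemes}
We fix integers $N\geq3$ and $1\leq D\leq N/2$. A {\em block\/} is a set of $N$
elements, and a {\em slot\/} is a disjoint union of four blocks, numbered
$1,\ldots,4$. All ground sets below are disjoint unions of slots. The
{\em level\/} of a set $S$ is
\[
\lev S=\max\{|S\cap A|\colon A\mbox{ is a block}\}.
\]

A {\em complex\/} on a block is a nonempty family of its subsets that is closed
under taking subsets. It has {\em defect\/} at most $d$ if each of its members
is contained in a member of size at least $N-d$. If two complexes on the same
block have defects at most $d$ and $d'$, then their intersection has defect at
most $d+d'$.

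\begin{defn}\label{def:scheme}
A nonempty family $C\subseteq2^H$ is a {\em cell} of defect at most $d$ if
\[
C=\Bigl\{U\cup S_1\cup S_2\cup S_3\cup S_4\colon\
S_j\in\Delta_j\mbox{ for all }j,\ \max_j|S_j|\geq f\Bigr\},
\]
where $\Delta_1,\ldots,\Delta_4$ are complexes of defect at most $d$ on the
four blocks of one slot (the {\em free slot}), $U$ is a fixed set disjoint from
this slot, and $f$ is an integer (the {\em floor}). A {\em scheme} of defect at
most $d$ on $H$ is a partition of $2^H$ into such cells.
\end{defn}

In the {\em trivial scheme}, two sets share a cell if they agree outside the
first slot. Its defect is $0$.

The floor of a cell expresses that at least one of four conditions holds. The
next lemma lets us certify this while leaving one of the four blocks
unspecified.

\begin{lem}\label{lem:gadget}
One can assign to every nonempty $M\subseteq\{1,2,3,4\}$ a nonempty set
$\gamma(M)\subseteq M$ such that
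\begin{enumerate}
\item[(i)] $\gamma(M)\subseteq M'\subseteq M$ implies $\gamma(M')=\gamma(M)$, and
\item[(ii)] there is a $j\notin\gamma(M)$ with $\gamma(M\cup\{j\})=\gamma(M)$.
\end{enumerate}
\end{lem}

\pf Each of the fifteen sets occurs once in the following table.
\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|c|}\hline
$M$ & $1,13$ & $2,12$ & $3,34$ & $4,24$ & $23,234$ & $14,124,134$ & $123,1234$\\
\hline
$\gamma(M)$ & $1$ & $2$ & $3$ & $4$ & $23$ & $14$ & $123$\\ \hline
\end{tabular}
\end{center}
Every column consists of the set $\gamma(M)$ and one or two of its one-element
extensions. This gives both properties.
\qed

Partitions of the nonempty subsets of a set into \emph{intervals} were studied
by Bir\'o et al.\ \cite{BHKTY}. For reasons of parity, such a partition cannot
satisfy (ii); the column with three entries is essential.

\begin{prop}\label{prop:space}
Every scheme of defect at most $d$ on $H$ yields a violator space $(H,\vi)$ of
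combinatorial dimension at most $|H|-N+d$. For every $S\subseteq H$, the set
$\vi(H\setminus S)$ belongs to the cell of $S$, and it is determined by $S$ and
this cell.
\end{prop}

\pf For every possible cell we fix one description as in Definition
\ref{def:scheme}. Write $S=U\cup S_1\cup\cdots\cup S_4$ according to the
description of its cell, let $M(S)=\{j\colon|S_j|\geq f\}$, and put
\[
\vi(H\setminus S)=v(S):=U\cup\bigcup_{j\in\gamma(M(S))}S_j .
\]
Consistency holds because $v(S)\subseteq S$. Locality says that
$v(S)\subseteq S'\subseteq S$ implies $v(S')=v(S)$. Such an $S'$ lies in the
cell of $S$, since the $\Delta_j$ are complexes and $\gamma(M(S))$ is nonempty.
This applies in particular to $S'=v(S)$. Moreover,
$\gamma(M(S))\subseteq M(S')\subseteq M(S)$, so $v(S')=v(S)$ by Lemma
\ref{lem:gadget}(i).

Now let $|S|<N-d$, and choose $j$ for $M(S)$ as in Lemma \ref{lem:gadget}(ii).
There is an $h\notin S$ with $S_j\cup\{h\}\in\Delta_j$. The set $S\cup\{h\}$
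lies in the cell of $S$, and $M(S\cup\{h\})$ equals $M(S)$ or $M(S)\cup\{j\}$.
Hence $v(S\cup\{h\})=v(S)$, and $H\setminus S$ is not a basis of any set.
\qed

\subsection{Hard Schemes}
A scheme is drawn from a known distribution, and two levels
$\theta\leq\Theta$ are given. A {\em player\/} adaptively makes {\em queries}.
A query is a set of level at least $\Theta$, and the answer is the entire cell
containing it. The player {\em wins\/} if one of the answers contains a set of
level at most $\theta$.

\begin{defn}\label{def:hard}
The random scheme is {\em $(\theta,\Theta,T)$-hard} if every player satisfies
\[
\Ex[\mbox{number of queries}]\geq T\cdot\Pr[\mbox{the player wins}].
\]
A triple $(p,R,T)$ of integers with $p,T\geq1$ and $R\geq0$ is {\em attainable}
if, for every integer $\theta$ with $0\leq\theta\leq N/2-R$, there is a
$(\theta,\theta+R,T)$-hard random scheme of defect at most $(p-1)D$ on $p$
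slots.
\end{defn}

The inequality is linear, so it holds for randomized players as soon as it
holds for deterministic ones. The trivial scheme shows that $(1,0,1)$ is
attainable. The heart of the proof is the following amplification step.

\begin{prop}\label{prop:amplify}
Let $(p,R,T)$ be attainable, where $4(p+2)\leq2^N$. Let $T'$ be a positive
integer and
\[
g=\left\lceil\frac ND\,\ln\left(2^{24}N\,T'^{\,4}\right)\right\rceil .
\]
Then $(p+2,R',T')$ is attainable in each of the following cases:
\begin{enumerate}
\item[(a)] $T'=2T$ and $R'=R+9g$;
\item[(b)] $T\leq T'\leq T^2/N^3$ and $R'=2R+15g$.
\end{enumerate}
\end{prop}

We prove this in the next two subsections, with one construction for both
cases. Throughout, we fix $\theta\geq0$ with $\Theta:=\theta+R'\leq N/2$, and we
put $L=4T'$.

\subsection{Three Parts in a Cycle}
We begin with the usual random construction of a covering design \cite{ES}.

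\begin{lem}\label{lem:cover}
For every integer $s\geq0$ there is a random complex $\Delta$ on a block that
always has defect at most $D$ and contains all sets of size at most $s$. If
$s\leq N-D$, then every fixed set $U$ with $|U|>s$ satisfies
\[
\Pr[U\in\Delta]\leq4N\,e^{-(|U|-s)D/N}.
\]
\end{lem}

\pf For $s>N-D$ we take all subsets of the block. Otherwise, let $\pi(u)$ be the
probability that a random $(N-D)$-element subset contains a fixed $u$-element
set. Then $\pi(u+1)\leq(1-D/N)\pi(u)$. We draw $\lceil N/\pi(s)\rceil$ such
subsets independently, and we let $\Delta$ consist of all their subsets. With
probability at least $1-2^Ne^{-N}\geq1/2$, all $s$-element sets belong to
$\Delta$. We condition on this event. Then
$\Pr[U\in\Delta]\leq2\cdot(2N/\pi(s))\cdot\pi(|U|)$.
\qed

A {\em filter with threshold $s$\/} on a ground set is obtained by drawing such
a complex $\Delta_A$ independently for each block $A$. It consists of the sets
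$Y$ with $Y\cap A\in\Delta_A$ for all $A$. In particular, it contains every set
of level at most $s$.

Let $H$ be the disjoint union of three {\em parts\/} $H_0,H_1,H_2$, where $H_1$
consists of $p$ slots and the other two of one slot each. Indices of parts are
taken modulo $3$. A {\em key\/} is a subset $X$ of a part $H_i$,
$i\in\{0,1,2\}$, together with the index $i$; so there are three different empty
keys. Its {\em rank\/} is $\rho(X)=3\lev X+i$. Keys in different parts have
different ranks.

A key $X$ is {\em nested\/} if it lies in $H_0$ and
$\theta<\lev X<\Theta-R-2g$. All other keys are {\em plain}. We put
\[
\tau(X)=\left\{\begin{array}{ll}
\lev X+R+g,&\quad\mbox{if $X$ is nested,}\\
\lev X+g,&\quad\mbox{if $X$ is plain,}
\end{array}\right.
\]
and we call $X$ {\em low\/} if $\tau(X)+g<\Theta$. Every nested key is low.

For every key $X\subseteq H_i$ we draw the following objects on the next part
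$H_{i+1}$. All draws, for all keys, are independent.
\begin{itemize}
\item A scheme $\Sigma_X$ of defect at most $(p-1)D$. It is
$(\lev X,\lev X+R,T)$-hard if $X$ is nested, and trivial if $X$ is plain.
\item A filter $\PP_X$ with threshold $\lev X$.
\item For every family $C\subseteq2^{H_{i+1}}$, a filter $\QQ_{X,C}$ with
threshold $\tau(X)$.
\end{itemize}
We say that $X$ {\em accepts\/} $Y\subseteq H_{i+1}$ if
$Y\in\PP_X\cap\QQ_{X,C}$, where $C$ is the cell of $Y$ in $\Sigma_X$. This is
always the case if $\lev Y\leq\lev X$.

A set $S\subseteq H$ consists of the three keys $S^i=S\cap H_i$. We call the
index $i$ {\em eligible\/} if $\rho(S^{i-1})<\rho(S^i)$ and $S^i$ accepts
$S^{i+1}$. The index of largest rank is eligible, and the index of smallest rank
is not. On a cycle of length three, it follows that there is exactly one
eligible $i$ for which $i-1$ is not eligible. We call this $S^i$ the
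{\em owner\/} of $S$. (A selection rule of this kind underlies the cyclic
violator space on three constraints in \cite{GMRS}.)

We define a partition $\Sigma$ of $2^H$. Two sets are in the same class if they
have the same owner $Y\subseteq H_i$, the same key $X$ in $H_{i-1}$, and keys in
$H_{i+1}$ that lie in the same cell $C$ of $\Sigma_Y$.

\begin{lem}\label{lem:cells}
The class with data $X,Y,C$ consists of the sets $X\cup Y\cup Z$ such that
\begin{equation}\label{eq:cell}
Z\in C\cap\PP_Y\cap\QQ_{Y,C},\qquad\mbox{and}\qquad
\rho(Z)>\rho(X)\ \mbox{ if $X$ accepts $Y$.}
\end{equation}
The partition $\Sigma$ is a scheme of defect at most $(p+1)D$.
\end{lem}

\pf As the class is nonempty, $\rho(X)<\rho(Y)$. For $Z\in C$, the first
condition in (\ref{eq:cell}) thus says that $i$ is eligible, and the second one
says that $i-1$ is not.

All members of $C$ agree outside its free slot, so the two filters only
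restrict the four blocks of that slot. Each of the four complexes of $C$ is
intersected with two complexes of defect at most $D$. The condition
$\rho(Z)>\rho(X)$ is a lower bound on $\lev Z$. Either the fixed part of $C$
already meets this bound, or the bound can be incorporated into the floor.
\qed

The idea behind the construction is as follows. To find a large set accepted by
$X$, the player has to experiment with sets $Y$ of a slightly higher level than
$X$. It learns whether $X$ accepts $Y$ only after finding a large set accepted
by $Y$. The filters $\QQ_{X,C}$ make every cell of $\Sigma_X$ that the player
wants to see cost such an experiment. The filter $\PP_X$ prevents one $Y$ from
serving many keys $X$.

\subsection{Analysis of the Game}
We show that $\Sigma$ is $(\theta,\Theta,T')$-hard. Until the last paragraph of
this subsection, we consider a deterministic player that makes at least one and
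at most $L$ queries. Let $q\geq1$ be the expected number of its queries. We let
the player stop if it is ever given an impossible sequence of answers.

A {\em probe\/} $(X,Y)$ is the operation of finding out whether $X$ accepts $Y$;
if so, it {\em succeeds}. Given a query, let $Z$ be its key of largest rank, so
that $\lev Z\geq\Theta$. Let $Y$ be its key in the preceding part, and $X$ its
third key. The answer can be computed as follows.
\begin{enumerate}
\item[1.] Perform the probe $(Y,Z)$.
\item[2.] If it fails, or if $\rho(X)>\rho(Y)$, then the owner is $Z$. By Lemma
\ref{lem:cells}, the answer is determined by the outcome of the probe and the
random objects of $Z$.
\item[3.] Otherwise the owner is $Y$. Look up the cell $C$ of $Z$ in $\Sigma_Y$
and the filters $\PP_Y$ and $\QQ_{Y,C}$. If $C$ contains a set of level at most
$\lev Y$, declare $Y$ {\em opened\/} and perform the probe $(X,Y)$. If it does
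not, then all members of $C$ have larger rank than $X$, and this probe is not
needed. In both cases (\ref{eq:cell}) gives the answer.
\end{enumerate}
Each query causes at most two probes. Since $Z$ is not low, the random objects
of a low key are accessed only by probes with this key as first component, and
in step 3 after such a probe has succeeded. A low key that occurs as the
\emph{second} component of a probe has been opened.

Let $X$ be a low key. A probe $(X,Y)$ is {\em far\/} if $\lev Y>\tau(X)+g$. It
is {\em critical\/} if
\[
\tau(X)<\lev Y\leq\tau(X)+g\quad\mbox{and}\quad Y\in\PP_X .
\]
When a critical probe $(X,Y)$ is performed, $Y$ becomes a {\em child\/} of $X$.
A probe $(X,Y)$ that is neither far nor critical succeeds if and only if
$Y\in\PP_X$. We say that $X$ is {\em reached\/} if a far probe $(X,Y)$ succeeds.
A low key that is the owner in step 3 is reached; in particular, every opened
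low key is reached. Altogether:
\begin{equation}\label{eq:child}
\mbox{every child that is low is opened and reached.}
\end{equation}

There are two ways for the player to be lucky. For a low key $X$, let $E_X$ be
the event that, for some cell $C$ of $\Sigma_X$, a far probe $(X,Y)$ with
$Y\in C$ succeeds while $X$ has fewer than $12$ children in $C$. Let $E^*$ be
the event that some key becomes a child of $N$ or more keys.

\begin{lem}\label{lem:luck}
$\Pr[E^*]+\sum_X\Pr[E_X]\leq L^{-2}$.
\end{lem}

\pf The thresholds of low keys are smaller than $\Theta\leq N-D$. By Lemma
\ref{lem:cover}, a fixed set whose size exceeds such a threshold by more than $g$
belongs to the corresponding complex with probability at most
\[
\eta:=4Ne^{-gD/N}\leq2^{-14}L^{-4}.
\]

Fix a low key $X$ and a family $C$, and condition on all random objects except
$\QQ=\QQ_{X,C}$. Call the pair $(X,C)$ {\em used\/} if $C$ is a cell of
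$\Sigma_X$ and some probe $(X,Y)$ with $Y\in C$ is performed. This does not
depend on $\QQ$, which is not accessed before the first such probe. Suppose that
the pair is used. Follow the play until $X$ gets its twelfth child in $C$ or a
far probe $(X,Y)$ with $Y\in C$ succeeds. Up to this moment, it is an initial
segment of one of $2^{11}$ plays that do not depend on $\QQ$. These are obtained
by prescribing the outcomes for the first eleven children in $C$ and letting all
far probes into $C$ fail. Together they contain at most $2^{11}\cdot2L$ far
probes. So $C$ causes $E_X$ with conditional probability at most $2^{12}L\eta$.
At most $2L$ pairs are used in any play, and hence
\[
\sum_X\Pr[E_X]\leq2^{13}L^2\eta\leq L^{-2}/2 .
\]

For $E^*$, list the low keys in the order in which they first occur as the first
component of a probe. The list has length at most $2L$. Fix a block $A$ and a set
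$U\subseteq A$. Say that a key $X$ in the part preceding $A$ {\em covers\/} $U$
if $|U|>\lev X+g$ and $U$ belongs to the complex of $\PP_X$ on $A$. When $X$
enters the list, $\PP_X$ has not been accessed. So, conditioned on the past, $X$
covers $U$ with probability at most $\eta$. The probability that $N$ keys of the
list cover $U$ is therefore at most $(2L\eta)^N$. For a key $Y$, choose $A$ with
$|Y\cap A|=\lev Y$. Every key that has $Y$ as a child is on the list and covers
$Y\cap A$. Summing over $A$ and $U$, we get
\[
\Pr[E^*]\leq4(p+2)\,2^N(2L\eta)^N\leq(8L\eta)^N\leq L^{-2}/2 .
\]
\qed

Next we use the hardness of the schemes $\Sigma_X$. Let $c_X$ be the number of
children of $X$ at the end of the play.

\begin{lem}\label{lem:nested}
Every nested key $X$ satisfies
\[
T\cdot\Pr[X\mbox{ is opened}]\leq\Ex[c_X]+3L\Pr[E_X].
\]
\end{lem}

\pf We describe a randomized player for $\Sigma_X$, with levels $\lev X$ and
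$\lev X+R$. It draws all random objects other than $\Sigma_X$ itself, and it
simulates the given player by steps 1--3. Whenever $X$ gets a new child $Y$, it
queries $Y$. This is legal since $\lev Y>\lev X+R$. It evaluates a critical or
far probe $(X,Y)$ correctly if $Y$ lies in a cell it has received, and it lets
all other far probes $(X,Y)$ fail. The remaining probes do not depend on
$\Sigma_X$. If step 3 is executed with owner $X$, then a far probe has just
succeeded in the simulation, so the required cell has been received.

The new player makes at most $2L$ queries. If $E_X$ does not occur in the true
play, then the simulation coincides with the true play. In that case the new
player makes $c_X$ queries, and it wins if $X$ is opened. Hardness of $\Sigma_X$
gives
\[
T\left(\Pr[X\mbox{ is opened}]-\Pr[E_X]\right)\leq\Ex[c_X]+2L\Pr[E_X],
\]
and we have $T\leq L$.
\qed

Let $a(x)$ be the number of opened nested keys of level at most $x$, and let
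$b(x)$ be the sum of $c_X$ over all nested keys of level at most $x$. Put
\[
x_1=\theta+6g,\qquad x_2=\theta+R+12g .
\]
Since $x_1+R+2g<\Theta$, every key of level at most $x_1$ is low, and every key
in $H_0$ with level in $(\theta,x_1]$ is nested. In case (b), the same holds with
$x_2$ in place of $x_1$.

\begin{lem}\label{lem:count}
Suppose that neither $E^*$ nor any $E_X$ occurs.
\begin{enumerate}
\item[(i)] If the player wins, then $a(x_1)\geq12$.
\item[(ii)] In case (b), $b(x_1)\leq N^3a(x_2)$.
\end{enumerate}
\end{lem}

\pf Every reached key has at least $12$ children. They lie in the next part and
have a strictly higher level. For a plain key, the level rises by at most $2g$.

(i) The owner of a winning answer is a subset of every member of that cell, so
its level is at most $\theta$. Thus the answer comes from step 3, and its owner
is reached. Among all reached keys of level at most $\theta$, take one of maximum
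level. It is plain. Its children are reached by (\ref{eq:child}), so their levels
lie in $(\theta,\theta+2g]$ by maximality. If they are not in $H_0$, they are
plain, and we pass to the children of one of them. After at most two such steps
we have $12$ children in $H_0$ with levels in $(\theta,x_1]$. They are nested,
and they are opened by (\ref{eq:child}).

(ii) The children of the nested keys of level at most $x_1$ lie in $H_1$ and have
levels in $(\theta,\theta+R+8g]$. Since $E^*$ does not occur, there are at least
$b(x_1)/N$ of them. They are plain and reached, so each of them has a child. This
gives at least $b(x_1)/N^2$ children in $H_2$ with levels in
$(\theta,\theta+R+10g]$. One more such step gives at least $b(x_1)/N^3$ children
in $H_0$ with levels in $(\theta,x_2]$. These are nested and opened.
\qed

\begin{pf*}{PROOF of Proposition \ref{prop:amplify}.}
We sum the inequality of Lemma \ref{lem:nested} over the nested keys of level at
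most $x$ and apply Lemma \ref{lem:luck}. As $b(x)$ is at most the number of
probes, we obtain for every $x$
\begin{equation}\label{eq:sum}
T\cdot\Ex[a(x)]\leq\Ex[b(x)]+3/L\leq2q+3/L\leq3q .
\end{equation}
Let $w$ be the winning probability. By Lemmas \ref{lem:luck} and
\ref{lem:count}(i),
\begin{equation}\label{eq:win}
w\leq\Ex[a(x_1)]/12+L^{-2}.
\end{equation}

In case (a) we have $L=8T$, so (\ref{eq:sum}) gives $\Ex[a(x_1)]\leq24q/L$.

In case (b) we use Lemma \ref{lem:count}(ii), together with the bound
$b(x_1)\leq2L$, which always holds. With (\ref{eq:sum}) for $x_2$, this yields
\[
\Ex[b(x_1)]\leq N^3\,\Ex[a(x_2)]+2/L\leq3N^3q/T+2/L .
\]
The first inequality of (\ref{eq:sum}) for $x_1$ now gives
\[
\Ex[a(x_1)]\leq3N^3q/T^2+5/L\leq3q/T'+5/L\leq17q/L .
\]
In both cases (\ref{eq:win}) shows that $w\leq3q/L$.

Finally, take an arbitrary deterministic player that makes at least one query,
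and $\bar q$ queries in expectation. It makes more than $L$ queries with
probability at most $\bar q/L$. By what we have shown, it wins within its first
$L$ queries with probability at most $3\bar q/L$. So it wins with probability at
most $4\bar q/L=\bar q/T'$. Together with Lemma \ref{lem:cells}, this proves the
proposition.
\qed
\end{pf*}

\subsection{Choosing the Parameters}\label{sec:parameters}
Let $\varepsilon\in(0,1)$ be a small constant and let $\delta$ be sufficiently
large. We put
\[
\lambda=\lceil\log_2\delta\rceil,\qquad
m=\lfloor\log_2(\varepsilon\delta/\lambda^5)\rfloor,\qquad
p=8\lambda+2m+1,
\]
\[
N=\left\lfloor\frac{\delta}{4p-1/2}\right\rfloor,\qquad
D=\left\lfloor\frac N{2p}\right\rfloor .
\]
Then $0\leq m\leq\lambda$, $N\leq2^\lambda$, $N=\Theta(\delta/\lambda)$, and
$N/D=O(\lambda)$. The implied constants here and in the bounds on $R_j$ below do
not depend on $\varepsilon$.

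Starting from $(1,0,1)$, we apply case (a) of Proposition \ref{prop:amplify}
$4\lambda$ times, each time with $g=O(\lambda^2)$. This shows that
$(8\lambda+1,R_0,T_0)$ is attainable, where $R_0=O(\lambda^3)$ and
$T_0=2^{4\lambda}$. Then we apply case (b) $m$ times, with
\[
T_j=2^{(2^j+3)\lambda},\qquad j=0,\ldots,m .
\]
This is allowed because $T_j\leq T_{j+1}\leq T_j^2/N^3$. The corresponding ranges
satisfy $R_{j+1}=2R_j+O(2^j\lambda^2)$. Hence $(p,R_m,T_m)$ is attainable, where
\[
R_m=O(2^m\lambda^3)=O(\varepsilon\delta/\lambda^2),\qquad
\log_2T_m\geq2^m\lambda\geq\frac{\varepsilon\delta}{2\lambda^4}.
\]
Since $N/p=\Theta(\delta/\lambda^2)$, we can fix $\varepsilon$ so that
$R_m\leq N/(16p)$.

Take a $(0,R_m,T_m)$-hard random scheme on $p$ slots, of defect at most
$(p-1)D\leq N/2$. Proposition \ref{prop:space} turns it into a random violator
space with $4pN\leq2\delta$ constraints and combinatorial dimension at most
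$4pN-N/2\leq\delta$. If $|G|\leq\delta$, then
\[
|H\setminus G|\geq4pN-(4p-1/2)(N+1)\geq N/4 .
\]
There are $4p$ blocks, so $\lev(H\setminus G)\geq N/(16p)\geq R_m$. Thus
$H\setminus G$ is a legal query, and the answer determines $\vi(G)$.

In this way every algorithm becomes a player. If the algorithm outputs a set $B$
of size at most $\delta$, the player makes the additional query $H\setminus B$.
If $B$ is a basis of $H$, then the answer contains the set $\vi(B)=\emptyset$ by
Proposition \ref{prop:space}, and the player wins. An algorithm with success
probability at least $1/2$ therefore makes at least $T_m/2-1$ tests in
expectation on the random space, and hence on some fixed space. To obtain exactly
$n\geq2\delta$ constraints, we add new ones and extend the mapping by
$G\mapsto\vi(G\cap H)$. This keeps the axioms and the bases. We have proved the
lower bound $2^{\Omega(\delta/\log^4\delta)}$.

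\subsection{The Linear Term}
The other term comes from a simple counting argument.

\begin{lem}\label{lem:linear}
For $n\geq50\delta$, every algorithm as in Theorem \ref{thm:main}(ii) makes
$\Omega(\delta n)$ violation tests in expectation on some space.
\end{lem}

\pf For a sequence $h_1,\ldots,h_\delta$ of distinct constraints, let
$\vi(G)=\{h_i\}$ for the least $i$ with $h_i\notin G$, and $\vi(G)=\emptyset$ if
there is no such $i$. This is a violator space whose bases are the initial
segments of the sequence. Fix a deterministic algorithm. We count the sequences
on which it succeeds with at most $t=\lfloor\delta n/50\rfloor$ tests.

For $1\leq i\leq\delta+1$, let $t_i$ be the index of the first positive test
$(G,h)$ with $h\in\{h_i,\ldots,h_\delta\}$, and let $t_i=t+1$ if there is none.
If $t_i<t_{i+1}$, then $h_i$ is the constraint $h$ of test number $t_i$. If
$t_i=t_{i+1}$, then $h_i$ lies in the set $G$ of that test, or in the output if
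$t_i=t+1$, and we record its position in this set. The numbers $t_i$ and the
recorded positions determine the sequence. Indeed, we can replay the algorithm:
the tests with indices $t_i$ are positive, and any other test can be positive
only for a constraint in the initial segment that has already been recovered.

Let $j$ be the number of indices $i$ with $t_i<t_{i+1}$. Using
${t\choose j}\leq e^\delta(t/\delta)^j$, we see that the number of sequences in
question is at most
\[
\sum_{j=0}^\delta{\delta\choose j}{t\choose j}\delta^{\delta-j}
\leq e^\delta\left(\frac t\delta+\delta\right)^\delta
\leq\left(\frac{en}{25}\right)^\delta .
\]
There are at least $(49n/50)^\delta$ sequences in all, so this is a fraction of
at most $(2e/49)^\delta\leq1/8$. On a random sequence, a randomized algorithm with
success probability at least $1/2$ thus makes more than $t$ tests with
probability at least $3/8$.
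\qed

For $n<50\delta$, the term $\delta n$ is dominated by the bound of Subsection
\ref{sec:parameters}. Since the larger of two lower bounds is at least half of
their sum, Theorem \ref{thm:main}(ii) follows.

\section{A Third Stage for Clarkson's Algorithms}\label{sec:upper}
We turn to Theorem \ref{thm:main}(i). We fix a violator space $(H,\vi)$ of
combinatorial dimension at most $\delta$, where we may assume $n\geq2$ and
$\delta\leq n$. Clarkson's second algorithm samples individual constraints, and
it needs about $\delta^2$ of them to make progress. We instead keep a list of
candidates for the basis and sample a few \emph{whole candidates}.

\subsection{Sampling Candidates}
The following lemma takes the place of the sampling lemma.

\begin{lem}\label{lem:exchange}
Let $Y_1,\ldots,Y_k\subseteq H$, and put $X_i=\bigcup_{l\neq i}Y_l$. There are an
index $i$ and a set $W_0\subseteq Y_i$ with $|W_0|\leq\delta/k$ such that
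\[
Y_i\cap\vi(X_i\cup W)=\emptyset\qquad\mbox{whenever }W_0\subseteq W\subseteq Y_i .
\]
\end{lem}

\pf Let $B$ be a basis of $U=Y_1\cup\cdots\cup Y_k$. The $k$ sets
$B\setminus X_i$ are pairwise disjoint, so one of them has at most $\delta/k$
elements. Let $W_0$ be this set. Then $B\subseteq X_i\cup W\subseteq U$, and Lemma
\ref{lem:known}(i) gives $\vi(X_i\cup W)=\vi(U)$. By consistency, this set is
disjoint from $Y_i$.
\qed

The procedure below has integer parameters $r$ and $k$, where
$\delta\leq r\leq|G|$ and $k\geq2$. It calls a routine \keyw{Basis3}, defined in
the next subsection, that returns a basis of its argument.

\begin{tabbing}
\quad \=\quad \=\quad \=\quad \=\quad \kill
\keyw{Reduce}$(G,r,k)$:\\
\> split $G$ into $r$ nonempty groups of size at most $\lceil|G|/r\rceil$\\
\> $\LL:=$ the list of all unions of $\delta$ groups\\
\> \keyw{LOOP}\\
\>\> $X:=$ the union of $k-1$ independent, uniformly random members of $\LL$\\
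\>\> \keyw{FOR} every union $W$ of $\lfloor\delta/k\rfloor$ groups \keyw{DO}\\
\>\>\> $C:=\keyw{Basis3}(X\cup W)$\\
\>\>\> \keyw{IF} $G\cap\vi(C)=\emptyset$ \keyw{THEN RETURN} $C$\\
\>\>\> delete from $\LL$ all $Y$ with $Y\cap\vi(C)=\emptyset$\\
\>\> \keyw{END}\\
\> \keyw{END}
\end{tabbing}

\begin{lem}\label{lem:reduce}
\keyw{Reduce}$(G,r,k)$ returns a basis of $G$. It makes an expected number of at
most
\[
k(\delta\ln r+2)\left(\frac{erk}\delta\right)^{\delta/k}
\]
calls to \keyw{Basis3}, on sets of size at most $k\delta\lceil|G|/r\rceil$. Each
call is followed by at most $|G|$ violation tests.
\end{lem}

\pf A returned set $C$ is a basis of a subset of $G$, and $\vi(C)=\vi(G)$ by
locality. So it is a basis of $G$. Some member of $\LL$ contains a basis of $G$.
By Lemma \ref{lem:known}(ii) it is never deleted, so $\LL$ stays nonempty. Each
set $X\cup W$ consists of at most $k\delta$ groups.

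Consider one round of the outer loop. Let $Y_1,\ldots,Y_{k-1}$ be the sampled
members, and let $Y_k$ be one more independent sample from the same list. By
symmetry, $i=k$ is an admissible index in Lemma \ref{lem:exchange} with
probability at least $1/k$. In that case $W_0$ is contained in a union
$W\subseteq Y_k$ of $\lfloor\delta/k\rfloor$ groups, so the round either returns
or deletes $Y_k$.

Let us count the length of the list as $0$ after the procedure has returned. Each
round then multiplies the expected length by at most $1-1/k$. The initial length
is at most $r^\delta$, so the expected number of rounds is at most
\[
\sum_{t\geq0}\min\left\{1,\;r^\delta(1-1/k)^t\right\}\leq k(\delta\ln r+2).
\]
A round makes at most
${r\choose\lfloor\delta/k\rfloor}\leq(erk/\delta)^{\delta/k}$ calls.
\qed

\subsection{The Third Algorithm}
Let $\kappa=\lceil\log_2^2\delta\rceil+2$ and $k_i=2^{2^i}$, so that $k_1=4$ and
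$k_{i+1}=k_i^2$. As in \cite{GMRS}, \keyw{Trivial}$(G)$ finds a basis of $G$ by
trying all subsets of size at most $\delta$, with at most $|G|$ tests per subset.

\begin{tabbing}
\quad \=\quad \=\quad \=\quad \kill
\keyw{Basis3}$(G)$:\\
\> \keyw{IF} $|G|\leq4\delta$ \keyw{THEN}\\
\>\> \keyw{RETURN} \keyw{Trivial}$(G)$\\
\> \keyw{ELSE IF} $|G|\leq4\kappa\delta$ \keyw{THEN}\\
\>\> choose $i\geq1$ with $k_i\delta<|G|\leq k_{i+1}\delta$\\
\>\> \keyw{RETURN} \keyw{Reduce}$(G,|G|,k_i)$\\
\> \keyw{ELSE}\\
\>\> \keyw{RETURN} \keyw{Reduce}$(G,4\kappa\delta,\kappa)$\\
\> \keyw{END}
\end{tabbing}

\begin{lem}\label{lem:basis3}
For $|G|\leq6\delta^2$, \keyw{Basis3} finds a basis of $G$ with an expected number
of $O(67^\delta)$ violation tests and $2^{O(\delta\log\log(\delta+4))}$ other
operations.
\end{lem}

\pf We follow a branch of the recursion and multiply the bounds of Lemma
\ref{lem:reduce}. This is legitimate because each call uses fresh randomness.

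In the last case of the algorithm, the subproblems have size at most
$\kappa\delta\cdot2|G|/(4\kappa\delta)=|G|/2$. This case therefore occurs
$O(\log\delta)$ times on a branch, each time with a factor of
$\delta^{O(1)}(4e\kappa^2)^{\delta/\kappa}$. The product of these factors is
$2^{o(\delta)}$.

In the middle case, the subproblems have size at most $k_i\delta$, so every $i$
occurs at most once on a branch. Its factor is
$\delta^{O(1)}(ek_i^3)^{\delta/k_i}$, and only $O(\log\delta)$ values of $i$ can
occur. We have
\[
\sum_{i\geq1}\frac{1+3\ln k_i}{k_i}<1.290+0.583+0.069+0.001<1.95 .
\]
Thus the expected number of calls in the whole recursion is at most
$2^{o(\delta)}e^{1.95\delta}$. Each is followed by at most $6\delta^2$ tests, and a
call to \keyw{Trivial} takes at most
$4\delta\sum_{j\leq\delta}{4\delta\choose j}\leq4\delta(256/27)^\delta$ tests. The
first claim follows from $e^{1.95}\cdot256/27<66.7$.

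Every list has at most ${4\kappa\delta\choose\delta}\leq(4e\kappa)^\delta$
members, and it is scanned a bounded number of times per call. This gives the
second claim.
\qed

\subsection{Combining the Stages}
We use Clarkson's two algorithms in the following form.

\begin{lem}{\rm\cite[Section 4]{GMRS}}\label{lem:clarkson}
Suppose that a routine for finding a basis of any set of at most $6\delta^2$
constraints is available. Then a basis of $H$ can be found with an expected number
of $O(\delta^2\log n)$ calls to this routine and
$O(\delta n+\delta^3\sqrt n\log n)$ further violation tests.
\end{lem}

\begin{pf*}{PROOF of Theorem \ref{thm:main}(i).}
With \keyw{Basis3} as the routine, the expected number of tests is
\[
O\left(\delta n+\delta^3\sqrt n\log n+67^\delta\delta^2\log n\right).
\]
The middle term is $O(\delta n+\delta^7)$. If $\sqrt n\geq67^\delta$, the last
term is at most the middle one. Otherwise $\log n=O(\delta)$, and the last term is
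$O(70^\delta)$.
\qed
\end{pf*}

A unique sink orientation of a $\delta$-dimensional grid, whose factors have $n$
elements in total, gives a violator space of combinatorial dimension $\delta$ with
$n$ constraints. The sink is the basis of $H$, and a violation test costs at most
one edge evaluation \cite[Section 5]{GMRS}. So the term $\delta^{O(\delta)}$ is
improved for grids as well.

\begin{cor}
The sink of such an orientation can be found with an expected number of
$O(\delta n+70^\delta)$ edge evaluations.
\end{cor}

\section{Conclusions}
The number of violation tests needed to solve a violator space is
$\Theta(\delta n)$ plus a term between $2^{\Omega(\delta/\log^4\delta)}$ and
$2^{O(\delta)}$. An objective function is not needed for the linear dependence on
$n$, as \cite{GMRS} showed. Without one, however, no bound of the form
$2^{O(\delta^c)}$ with $c<1$ is possible.

We have not decided whether $2^{o(\delta)}$ tests suffice for $n=O(\delta)$. Our
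construction cannot give a fully exponential bound as it stands: it uses
$\Theta(\log\delta)$ slots, and the complement of a basis of $H$ lies in just one
of them. It also relies on sets having several bases, in Lemmas \ref{lem:gadget}
and \ref{lem:cover}. It therefore gives no lower bound for nondegenerate violator
spaces or for unique sink orientations. Finally, the list handling in
\keyw{Basis3} is more expensive than its violation tests, and we do not know
whether it can be reduced to $2^{O(\delta)}$ operations.

\begin{thebibliography}{99}

\bibitem{BDM}
J.~Balig\'acs, Y.~Disser, N.~Mosis, Finding the sink of an acyclic unique sink
orientation takes superpolynomial time, arXiv:2612.37748, 2026.

\bibitem{BHKTY}
C.~Bir\'o, D.~M. Howard, M.~T. Keller, W.~T. Trotter, S.~J. Young, Interval
partitions and Stanley depth, J. Combin. Theory Ser. A 117 (2010) 475--482.

\bibitem{BG}
Y.~Brise, B.~G\"artner, Clarkson's algorithm for violator spaces, Comput. Geom. 44
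(2011) 70--81; arXiv:0906.4706.

\bibitem{Cl}
K.~L. Clarkson, Las Vegas algorithms for linear and integer programming when the
dimension is small, J. ACM 42 (1995) 488--499.

\bibitem{DPS}
J.~A. De~Loera, S.~Petrovi\'c, D.~Stasi, Random sampling in computational algebra:
Helly numbers and violator spaces, J. Symbolic Comput. 77 (2016) 1--15.

\bibitem{ES}
P.~Erd\H{o}s, J.~Spencer, Probabilistic Methods in Combinatorics, Academic Press,
1974.

\bibitem{Ga}
B.~G\"artner, A subexponential algorithm for abstract optimization problems, SIAM
J. Comput. 24 (1995) 1018--1035.

\bibitem{GMRS}
B.~G\"artner, J.~Matou\v{s}ek, L.~R\"ust, P.~\v{S}kovro\v{n}, Violator spaces:
structure and algorithms, Discrete Appl. Math. 156 (2008) 2124--2141;
arXiv:cs/0606087.

\bibitem{GW96}
B.~G\"artner, E.~Welzl, Linear programming -- randomization and abstract
frameworks, in: Proc. 13th STACS, LNCS 1046, 1996, pp. 669--687.

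\bibitem{GW01}
B.~G\"artner, E.~Welzl, A simple sampling lemma: analysis and applications in
geometric optimization, Discrete Comput. Geom. 25 (2001) 569--590.

\bibitem{HP}
S.~Har-Peled, Shortest path in a polygon using sublinear space, in: Proc. 31st
Symposium on Computational Geometry, 2015; arXiv:1412.0779.

\bibitem{Ka}
G.~Kalai, A subexponential randomized simplex algorithm, in: Proc. 24th STOC,
1992, pp. 475--482.

\bibitem{Li}
N.~Littlestone, Learning quickly when irrelevant attributes abound: a new
linear-threshold algorithm, Machine Learning 2 (1988) 285--318.

\bibitem{MSW}
J.~Matou\v{s}ek, M.~Sharir, E.~Welzl, A subexponential bound for linear
programming, Algorithmica 16 (1996) 498--516.

\bibitem{SS}
I.~Schurr, T.~Szab\'o, Finding the sink takes some time: an almost quadratic lower
bound for finding the sink of unique sink oriented cubes, Discrete Comput. Geom.
31 (2004) 627--642.

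\bibitem{SW}
M.~Sharir, E.~Welzl, A combinatorial bound for linear programming and related
problems, in: Proc. 9th STACS, LNCS 577, 1992, pp. 569--579.

\end{thebibliography}

\end{document}
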